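\documentclass{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\theta}{\vartheta}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

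\begin{document}

\title{A short proof of the PAC-Bayes oracle inequality\\ for sparse neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give an elementary proof of the oracle inequality of Steffen and Trabs for the Gibbs posterior on sparse deep neural networks. One application of the Cauchy--Schwarz inequality bounds the expected posterior density at every parameter. Together with an estimate of the prior mass of a small cube, this yields the theorem under its original assumptions, with the same temperature and the same leading constant. The argument needs no Kullback--Leibler divergence, no variational formula and no union bound.
\end{abstract}

\section{Introduction}

Sparse deep neural networks can exploit a hierarchical structure of the regression function, as shown by Schmidt-Hieber \cite{SH}, and Bayesian methods are a natural way to let the data select the sparsity, see Polson and Ro\v{c}kov\'a \cite{PR}. Steffen and Trabs \cite[Theorem~1]{ST} have proved that a network drawn from a Gibbs posterior competes with the best network on every set of active weights, at a cost proportional to the size of that set. From this oracle inequality they deduce adaptive and nearly minimax rates of convergence. In this note we give a short and self-contained proof of their inequality.

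\medskip

The original proof follows the PAC-Bayes route, see Alquier and Biau \cite{AB} and the review by Alquier \cite{Al}. Bernstein's inequality and a change of measure lead from the true risk to the empirical risk, the variational formula for the Kullback--Leibler divergence brings in a comparison measure, and a second deviation bound leads back to the true risk. A related inequality for the surrogate posterior of a stochastic Langevin algorithm is due to Bieringer et al.\ \cite{BKST}. More recently, Wang and Yang \cite[Section~3]{WY} have bounded the posterior average of the excess risk by a population partition function, again by combining two PAC-Bayes inequalities. The usual alternative is to estimate the numerator and the denominator of the posterior separately, as in Syring and Martin \cite{SM}. This also takes two estimates, together with an exceptional event on which the denominator is too small.

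\medskip

We bound the ratio itself. The posterior density at $\theta$ is the harmonic mean, over $\tau$ drawn from the prior, of the tempered likelihood ratios of $\theta$ against $\tau$. By the Cauchy--Schwarz inequality it is at most a weighted integral of these ratios, and the expectation of each ratio factorizes over the observations. With $\Pi$ the prior, $\lambda$ the inverse temperature and $\cE$ the excess risk, the outcome is
\begin{equation}\label{eq:intro}
\E\bigg[\frac{\e^{-\lambda R_n(\theta)}}{\int\e^{-\lambda R_n}\,\dd\Pi}\bigg]
\le\frac{\e^{-\lambda\cE(\theta)/2}}{\int\e^{-3\lambda\cE/2}\,\dd\Pi}
\qquad\text{for every }\theta,
\end{equation}
where $R_n$ is the empirical risk. The left-hand side is the density of the sampled parameter, and the right-hand side no longer involves the data. The two deviation bounds, the variational formula and the computation of a divergence from the mixture prior therefore all drop out.

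The inequality for harmonic means behind \eqref{eq:intro} is classical: it is Minkowski's integral inequality with exponent $-1$. Its use together with pairwise loss differences is due to Audibert and Catoni \cite[Lemma~4.2]{AC}, whose work is the closest to ours in method. There it supplies one of the two exponential moment bounds behind a localized PAC-Bayes theorem, which also covers Gibbs estimators. Baraud \cite{Ba} applies their lemma to posteriors built from robust tests. Our point is that, applied directly to the Gibbs density, it replaces the whole PAC-Bayes argument. For the networks we keep the idea from \cite{ST} of perturbing the oracle within a small cube. The layer-wise perturbation estimate is of a standard type, cf.\ \cite{SH} and \cite[Lemma~8]{ST}, and we prove the crude version that we need.

\medskip

Section~\ref{sec:method} recalls the estimator and Section~\ref{sec:oracle} contains the statements. The proofs are given in Section~\ref{sec:proofs} and do not rely on any of the cited results.

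\section{Estimation method}\label{sec:method}

The setting is that of \cite{ST}. Let $\cD_n=(\X_i,Y_i)_{i=1,\dots,n}$ consist of independent copies of a pair $(\X,Y)\in\R^p\times\R$ with $Y=f(\X)+\eps$ and $\E[\eps\mid\X]=0$. We write $\|\cdot\|$ for the $L^2$-norm with respect to the law of $\X$, and $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and the maximum norm of a vector. A function $g\colon\R^p\to\R$ has empirical risk and excess risk
\[
R_n(g)\coloneqq\frac1n\sum_{i=1}^n\big(Y_i-g(\X_i)\big)^2
\qquad\text{and}\qquad
\cE(g)\coloneqq\|g-f\|^2 .
\]

\subsection{Sparse neural networks}

A ReLU network with $L\ge1$ hidden layers of width $r\ge1$ processes an input $\x^{(0)}=\x\in\R^p$ by
\begin{equation}\label{eq:layers}
\x^{(l)}\coloneqq\big(W^{(l)}\x^{(l-1)}+v^{(l)}\big)_+\in\R^r,\quad l=1,\dots,L,
\qquad
\x^{(L+1)}\coloneqq W^{(L+1)}\x^{(L)}+v^{(L+1)}\in\R,
\end{equation}
where $(\cdot)_+$ is the coordinate-wise positive part. The weights $W^{(l)}$ and shifts $v^{(l)}$ form a vector $\theta$ of length
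\[
P\coloneqq(p+1)r+(L-1)(r+1)r+r+1 .
\]
Fix $B,C\ge1$. All parameters below lie in $[-B,B]^P$, and $f_\theta(\x)\coloneqq(-C)\vee(\x^{(L+1)}\wedge C)$ is the clipped output. We use $R_n(\theta)$ and $\cE(\theta)$ as shorthand for $R_n(f_\theta)$ and $\cE(f_\theta)$. The parameters supported on an \emph{active set} $\cI\subseteq\{1,\dots,P\}$ make up
\[
\cS_\cI\coloneqq\{\theta\in[-B,B]^P:\theta_i=0\text{ for all }i\notin\cI\}.
\]

\subsection{Prior and posterior distribution}

With $\Pi_\cI$ the uniform distribution on $\cS_\cI$, the prior is
\begin{equation}\label{eq:prior}
\Pi\coloneqq\frac{1}{1-2^{-P}}\sum_{\cI\ne\emptyset}2^{-|\cI|}\binom{P}{|\cI|}^{-1}\Pi_\cI .
\end{equation}
For $\lambda>0$ the \emph{Gibbs posterior} is the distribution with $\Pi$-density
\[
\pi_\lambda(\theta)\coloneqq\frac{\e^{-\lambda R_n(\theta)}}{\int\e^{-\lambda R_n(\tau)}\,\Pi(\dd\tau)} .
\]
Given $\cD_n$, let $\widehat\theta_\lambda$ be drawn from it. The two estimators are the sampled network and the posterior mean,
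\[
\widehat f_\lambda\coloneqq f_{\widehat\theta_\lambda}
\qquad\text{and}\qquad
\bar f_\lambda\coloneqq\int f_\theta\,\pi_\lambda(\theta)\,\Pi(\dd\theta).
\]
Probabilities and expectations refer to the joint law of $\cD_n$ and $\widehat\theta_\lambda$.

\section{Oracle inequality}\label{sec:oracle}

For each active set $\cI$, let the \emph{oracle} $\theta^*_\cI$ be a minimizer of the continuous function $\cE$ on the compact set $\cS_\cI$. We impose exactly the conditions of \cite{ST}.

\begin{assumption}\label{ass}~
\begin{enumerate}
\item $\|f\|_\infty\le C$, and $\E[|\X|^2]\le pK$ for some $K\ge1$.
\item There are $\sigma,\Gamma>0$ with $\E[|\eps|^k\mid\X]\le\frac{k!}{2}\sigma^2\Gamma^{k-2}$ almost surely for all integers $k\ge2$.
\end{enumerate}
\end{assumption}

\begin{thm}[Oracle inequality of Steffen and Trabs]\label{thm:main}
Grant Assumption~\ref{ass} and let
\begin{equation}\label{eq:constants}
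\Xi_0\ge16(C^2+\sigma^2+C\Gamma),\qquad\Xi_1\coloneqq30\,\Xi_0,\qquad\lambda\coloneqq n/\Xi_0 .
\end{equation}
If $n\ge n_0\coloneqq2\vee r\vee B\vee K$ and $\delta\in(0,1)$, then with probability at least $1-\delta$
\begin{equation}\label{eq:main}
\cE(\widehat f_\lambda)\le\min_{\cI\subseteq\{1,\dots,P\}}
\Big(4\,\cE(\theta^*_\cI)+\frac{\Xi_1}{n}\big(|\cI|L\log(p\vee n)+\log(2/\delta)\big)\Big).
\end{equation}
\end{thm}

\begin{rem}\label{rem:constants}
The value $\Xi_0=16(C^2+\sigma^2)+16C(\Gamma\vee2C)$ from \cite[Remark~2]{ST} satisfies \eqref{eq:constants}, and $\Xi_1$ then grows at most quadratically in $C,\Gamma,\sigma$. If both constants are enlarged, the factor $4$ can be brought arbitrarily close to $1$, see Section~\ref{sec:remaining}.
\end{rem}

The minimum in \eqref{eq:main} includes $\cI=\emptyset$, although this set does not occur in the mixture \eqref{eq:prior}. Since our proof bounds an exponential moment of the excess risk, it also gives \cite[Corollary~3]{ST} without any change of constants.

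\begin{cor}[Posterior mean]\label{cor:mean}
Theorem~\ref{thm:main} holds with $\bar f_\lambda$ in place of $\widehat f_\lambda$.
\end{cor}

\section{Proofs}\label{sec:proofs}

The conditions of Theorem~\ref{thm:main} are in force throughout. We establish \eqref{eq:intro} in Section~\ref{sec:density} and deduce the theorem in Section~\ref{sec:proofmain}. The two lemmas used on the way are direct computations, which are carried out in Section~\ref{sec:aux}.

\subsection{A bound for the expected posterior density}\label{sec:density}

The sample enters only through a comparison of two fixed networks.

\begin{lem}\label{lem:pair}
For all $\theta,\tau$ we have
$\E\big[\e^{\lambda(R_n(\tau)-R_n(\theta))}\big]\le\e^{3\lambda\cE(\tau)/2-\lambda\cE(\theta)/2}$.
\end{lem}

\begin{prop}\label{prop:density}
Let $Z\coloneqq\int\e^{-3\lambda\cE(\tau)/2}\,\Pi(\dd\tau)$. Then $\E[\pi_\lambda(\theta)]\le Z^{-1}\e^{-\lambda\cE(\theta)/2}$ for every $\theta$. In particular,
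\begin{equation}\label{eq:moment}
\E\big[\e^{\lambda\cE(\widehat f_\lambda)/2}\big]\le Z^{-1}.
\end{equation}
\end{prop}

\begin{proof}
Since $1/\pi_\lambda(\theta)=\int\e^{-\lambda(R_n(\tau)-R_n(\theta))}\,\Pi(\dd\tau)$, the Cauchy--Schwarz inequality gives
\[
Z^2\le\frac{1}{\pi_\lambda(\theta)}\int\e^{-3\lambda\cE(\tau)}\,\e^{\lambda(R_n(\tau)-R_n(\theta))}\,\Pi(\dd\tau).
\]
Multiply by $\pi_\lambda(\theta)$ and take expectations. As $Z$ is deterministic, Fubini's theorem and Lemma~\ref{lem:pair} yield $Z^2\,\E[\pi_\lambda(\theta)]\le Z\e^{-\lambda\cE(\theta)/2}$. This implies \eqref{eq:moment}, whose left-hand side equals $\int\e^{\lambda\cE(\theta)/2}\,\E[\pi_\lambda(\theta)]\,\Pi(\dd\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

By \eqref{eq:moment} and Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:markov}
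\cE(\widehat f_\lambda)\le\frac2\lambda\log\frac{1}{\delta Z}.
\end{equation}
What is left is a lower bound for the number $Z$. Put $N\coloneqq p\vee n$.

\begin{lem}\label{lem:mass}
For every $\cI\subseteq\{1,\dots,P\}$ and $\theta\in\cS_\cI$ we have
\[
\Pi\big(\{\tau:\|f_\tau-f_\theta\|^2\le1/n\}\big)\ge\tfrac14N^{-15L|\cI|}.
\]
\end{lem}

Take $\theta=\theta^*_\cI$. In view of $(x+y)^2\le\frac43x^2+4y^2$, every $\tau$ in this set satisfies $3\cE(\tau)\le4\cE(\theta^*_\cI)+12/n$. Restricting the integral $Z$ to these $\tau$, we find for every $\cI$ that
\[
\frac2\lambda\log\frac1{\delta Z}
\le4\cE(\theta^*_\cI)+\frac{12}{n}+\frac{2\Xi_0}{n}\big(15|\cI|L\log N+\log(4/\delta)\big).
\]
Because $\Xi_0\ge16$, we have $12+2\Xi_0\log(4/\delta)\le6\Xi_0\log(2/\delta)$, and \eqref{eq:main} follows.\qed

\subsection{Remaining proofs for Section~\ref{sec:oracle}}\label{sec:remaining}

\subsubsection{Proof of Corollary~\ref{cor:mean}}

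Jensen's inequality gives $\cE(\bar f_\lambda)\le\E[\cE(\widehat f_\lambda)\mid\cD_n]$ and hence $\e^{\lambda\cE(\bar f_\lambda)/2}\le\E[\e^{\lambda\cE(\widehat f_\lambda)/2}\mid\cD_n]$. Thus $\bar f_\lambda$ also satisfies \eqref{eq:moment}, which is the only property of the estimator used in Section~\ref{sec:proofmain}.\qed

\subsubsection{The leading constant in Remark~\ref{rem:constants}}

Let $\kappa\coloneqq(4C^2+8\sigma^2)/\Xi_0\le1/2$. By \eqref{eq:kappa} below, Lemma~\ref{lem:pair} holds with $1+\kappa$ and $1-\kappa$ in place of $3/2$ and $1/2$, and hence so does Proposition~\ref{prop:density}. Using $(x+y)^2\le(1+\kappa)x^2+(1+\kappa^{-1})y^2$ in Section~\ref{sec:proofmain}, we obtain \eqref{eq:main} with $\Xi_1$ depending on $\Xi_0$ and $\kappa$ and with leading constant $(1+\kappa)^2/(1-\kappa)$. The latter tends to $1$ as $\Xi_0\to\infty$.\qed

\subsection{Proofs of the auxiliary results}\label{sec:aux}

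\subsubsection{Proof of Lemma~\ref{lem:pair}}

Let $u\coloneqq f_\theta(\X)-f(\X)$ and $w\coloneqq f_\tau(\X)-f(\X)$. One observation contributes to the exponent the term
\[
\frac{(\eps-w)^2-(\eps-u)^2}{\Xi_0}=b+t\eps,
\qquad\text{where}\qquad
b\coloneqq\frac{w^2-u^2}{\Xi_0},\quad t\coloneqq\frac{2(u-w)}{\Xi_0}.
\]
Since $|u|,|w|,|u-w|\le2C$, condition \eqref{eq:constants} ensures $|b|\le1/4$ and $\Gamma|t|\le1/4$. Expanding the exponentials and using $\E[\eps\mid\X]=0$ and Assumption~\ref{ass}, we get
\[
\e^b\le1+b+b^2\le\frac32
\qquad\text{and}\qquad
\E[\e^{t\eps}\mid\X]\le1+\frac{\sigma^2t^2}{2}\sum_{j\ge0}(\Gamma|t|)^j\le1+\frac23\sigma^2t^2 .
\]
Hence $\E[\e^{b+t\eps}\mid\X]\le1+b+b^2+\sigma^2t^2$. From $(w^2-u^2)^2\le u^4+w^4\le4C^2(u^2+w^2)$ and $(u-w)^2\le2(u^2+w^2)$ we see that
\begin{equation}\label{eq:kappa}
b^2+\sigma^2t^2\le\frac{4C^2+8\sigma^2}{\Xi_0}\cdot\frac{u^2+w^2}{\Xi_0}\le\frac{u^2+w^2}{2\Xi_0}.
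\end{equation}
As $\E[u^2]=\cE(\theta)$ and $\E[w^2]=\cE(\tau)$, it follows that
\[
\E[\e^{b+t\eps}]\le1+\frac{3\cE(\tau)-\cE(\theta)}{2\Xi_0}\le\exp\Big(\frac{3\cE(\tau)-\cE(\theta)}{2\Xi_0}\Big).
\]
By independence of the observations, the claim is the $n$-th power of this inequality.\qed

\subsubsection{Proof of Lemma~\ref{lem:mass}}

The numbers $2,p,r,B,K$ are all at most $N$. In particular, $N^2+N+1\le N^3$.

Let $\tau\in[-B,B]^P$ satisfy $|\tau-\theta|_\infty\le\eta\coloneqq N^{-8L}$, and denote the layers \eqref{eq:layers} for $\theta$ and $\tau$ by $\x^{(l)}$ and $\widetilde\x^{(l)}$, respectively. A row of a weight matrix has at most $N$ entries, all parameters are bounded by $N$, and $(\cdot)_+$ is $1$-Lipschitz. Therefore
\[
|\x^{(l)}|_\infty\le N^2|\x^{(l-1)}|_\infty+N,
\qquad
|\x^{(l)}-\widetilde\x^{(l)}|_\infty\le N^2|\x^{(l-1)}-\widetilde\x^{(l-1)}|_\infty+N\eta|\x^{(l-1)}|_\infty+\eta .
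\]
By induction, both $|\x^{(l)}|_\infty$ and $\eta^{-1}|\x^{(l)}-\widetilde\x^{(l)}|_\infty$ are at most $N^{3l}(1\vee|\x|)$ for $l=0,\dots,L+1$. Clipping is $1$-Lipschitz as well, so that
\[
\|f_\tau-f_\theta\|^2\le\eta^2N^{6(L+1)}(1+pK)\le N^{9-10L}\le1/n .
\]
If $\cI\ne\emptyset$, the set of these $\tau$ has $\Pi_\cI$-probability at least $(\eta/(2B))^{|\cI|}$, and $\Pi_\cI$ has weight at least $(2P)^{-|\cI|}$ in \eqref{eq:prior}. Moreover, $P\le(L+1)N(N+1)\le N^{L+3}$ gives $4BP\le N^{7L}$. The prior mass is thus at least
\[
\Big(\frac{\eta}{4BP}\Big)^{|\cI|}\ge N^{-15L|\cI|}.
\]
If $\cI=\emptyset$, then $f_\theta=0$. A network with a single active parameter other than $v^{(L+1)}$ vanishes too, since $W^{(L+1)}=0$ or $\x^{(L)}=0$. Such networks have prior mass at least $\frac12(1-\frac1P)\ge\frac14$.\qed

\end{document}
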